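# The optimal encoding of ordinal variables for categorical distance correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical distance correlation depends on how the categories are encoded. We ask which encodings of two ordinal variables retain the largest share of their maximal correlation in the worst case, and solve this problem exactly for all marginal distributions. Over stochastically monotone tables, the unique optimum among encodings of every dimension is one-dimensional and has closed-form spacings. For $I\times I$ tables with uniform margins, it retains a fraction of order $1/\log I$ of the squared maximal correlation. The fraction is of order $1/I$ for one-hot encoding and $1/I^2$ for the equally spaced ordinal and semicircle encodings. Over arbitrary tables, with the monotone correlation as benchmark, the optimum is the operator cube root of an ordinal encoding. Its guarantee is smaller by a factor of at most $6.237\ldots$, and this constant is sharp. We also show that the first optimum, computed from the sample margins, asymptotically maximizes the minimum local power among all encodings.

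**Keywords**: Categorical data; distance correlation; maximal correlation; maximin efficiency; ordinal encoding

## 1 Introduction

Ordinal variables, such as disease stages or answers on a Likert scale, have an order but no distances. To apply the distance correlation of Székely et al. (2007) to them, the analyst must supply the distances. Suppose that $X\in\{1,\dots,I\}$ and $Y\in\{1,\dots,J\}$ have joint probabilities $\pi_{ij}$ and margins $p_i,q_j$, and that the encoded categories have distance matrices $D^X,D^Y$. Zhang (2026) showed that

$$
\mathrm{dCov}^2(X,Y)=\sum_{i,j,k,l}(\pi_{ij}-p_iq_j)(\pi_{kl}-p_kq_l)\,d^X_{ik}d^Y_{jl}. \tag{1}
$$

The one-hot case underlies the tests of Zhang (2019) and Berrett & Samworth (2021). Zhang (2026) compared one-hot, ordinal and semicircle encodings by simulation, recommended the semicircle as a default, and left the optimal choice open.

No encoding is best for every table. There is, however, a common ceiling: under every encoding, the distance correlation is at most the maximal correlation $\rho$ (Rényi, 1959). We therefore ask *which encoding is guaranteed to come closest to this ceiling*.

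The closest earlier work is that of Abelson & Tukey (1963), who found the linear contrast whose worst correlation with a monotone alternative is largest; see also Gastwirth (1966). Distance covariance is quadratic, so the object to be optimized here is a positive semidefinite operator. For one-dimensional encodings, the sample version of (1) is a weighted cumulative chi-squared statistic, a family studied by Hirotsu (1986) and Nair (1987). To our knowledge, maximin weights have not been determined within that family, nor has the family been compared with all other encodings.

In this paper, we show that over monotone tables the best possible guarantee is

$$
\mathrm{dCor}^2(X,Y)\ \ge\ \frac{\rho^2}{\sqrt{M_XM_Y}},
$$

and that exactly one pair of encodings achieves it, up to similarity. Here $M_X$ is an explicit function of the margin of $X$, and is at most $1+\frac12\log\{1/(p_1p_I)\}$ however many categories there are. We then remove the monotonicity assumption and solve the corresponding problem for the monotone correlation of Kimeldorf & Sampson (1978).

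Section 2 formulates and solves the two problems, and relates the first to the power of the test. Section 3 compares the optimum with the encodings in current use. Section 4 discusses limitations and extensions. The proofs are in the Appendix.

## 2 Methods

### 2.1 Encodings as operators

Throughout, $I,J\ge2$, and the margins $p,q$ are fixed and positive. An *encoding* places the categories at points $\mathbf u_1,\dots,\mathbf u_I$ of a Euclidean space, with $d_{ik}=\|\mathbf u_i-\mathbf u_k\|$. It is *ordinal* if the points are real and increasing. We optimize over a larger class. By a *distance matrix* we mean any nonzero symmetric matrix with zero diagonal such that $\sum_{i,k}m_im_kd_{ik}\le0$ whenever $\sum_im_i=0$. This includes all nonconstant encodings, all metrics of negative type (Lyons, 2013) and all kernel-induced distances (Sejdinovic et al., 2013).

Let $L_p$ be the space of score functions $f$ with $Ef(X)=0$, with inner product $\langle f,f'\rangle=Ef(X)f'(X)$. Let $\mathcal C_p$ be the set of its nondecreasing unit vectors. We write $f\otimes g$ for the map $g'\mapsto\langle g,g'\rangle f$, and $\|\cdot\|_F$ for the Frobenius norm. A distance matrix defines a positive semidefinite operator $K$ on $L_p$ by

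$$
\langle f,Kf'\rangle=-\tfrac12\sum_{i,k}p_ip_kf_if'_kd_{ik}.
$$

Conversely, every nonzero positive semidefinite $K$ arises from exactly one distance matrix, namely $d_{ik}=\langle v_{ik},Kv_{ik}\rangle$ with $v_{ik}=1\{X=i\}/p_i-1\{X=k\}/p_k$.

A table defines the operator $T:L_q\to L_p$, $Tg=E\{g(Y)\mid X\}$. Its maximal correlation and its monotone correlation are

$$
\rho=\|T\|_{op},\qquad \rho_{\rm mon}=\max_{f\in\mathcal C_p,\ g\in\mathcal C_q}|\langle f,Tg\rangle|.
$$

Both vanish only under independence.

Put $F_i=p_1+\dots+p_i$, with $F_0=0$. For $1\le i\le I-1$, define the cumulative logits and the standardized cuts

$$
t_i=\log\frac{F_i}{1-F_i},\qquad \phi_i=\frac{1\{X>i\}-(1-F_i)}{\sqrt{F_i(1-F_i)}}.
$$

The cuts form a basis of $L_p$. A function $f\in L_p$ is nondecreasing exactly when its coordinates in this basis, $(f_{i+1}-f_i)\sqrt{F_i(1-F_i)}$, are nonnegative. The Gram matrix of the cuts is

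$$
G_{ik}=\langle\phi_i,\phi_k\rangle=e^{-|t_i-t_k|/2}.
$$

The cuts of $Y$ are denoted by $\psi_j$. The following lemma is the usual operator form of distance correlation (proof in 5.1).

**Lemma 1.** *For all distance matrices and all tables,*

$$
\mathrm{dCor}^2(X,Y)=\frac{\operatorname{tr}(K_XTK_YT^*)}{\|K_X\|_F\|K_Y\|_F}\le\rho^2. \tag{2}
$$

*An ordinal encoding has $K=\sum_ic_i\,\phi_i\otimes\phi_i$, where $c_i=(u_{i+1}-u_i)F_i(1-F_i)$.*

We call a table *monotone* if $Y$ is stochastically increasing in $X$ and $X$ is stochastically increasing in $Y$, or if both are stochastically decreasing. The class contains all totally positive tables of order two and their reversals, hence every discretized bivariate normal distribution. We study two efficiencies, each an infimum over dependent tables with margins $p,q$:

$$
\mathcal E_1=\inf_{\text{monotone tables}}\frac{\mathrm{dCor}^2}{\rho^2},\qquad
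\mathcal E_2=\inf_{\text{all tables}}\frac{\mathrm{dCor}^2}{\rho_{\rm mon}^2}.
$$

Their one-variable counterparts are

$$
e_1(K)=\frac{\min_{f\in\mathcal C_p}\langle f,Kf\rangle}{\|K\|_F},\qquad
e_2(K)=\frac1{\|K\|_F\max_{f\in\mathcal C_p}\langle f,K^{-1}f\rangle},
$$

with $e_2(K)=0$ for singular $K$. Lemma 2 separates the two variables (proof in 5.2).

**Lemma 2.**

*(a) $\mathcal E_1\le e_1(K_X)e_1(K_Y)$, with equality if at least one of the encodings is ordinal.*

*(b) For an ordinal encoding,*

$$
e_1(K)=\frac{\min_k\sum_ic_ie^{-|t_i-t_k|}}{\big(\sum_{i,k}c_ic_ke^{-|t_i-t_k|}\big)^{1/2}}.
$$

*(c) $\mathcal E_2=e_2(K_X)e_2(K_Y)$.*

### 2.2 The optimal encoding for monotone tables

Define

$$
\tau_i=\frac{p_i}{F_i(1-F_{i-1})+F_{i-1}(1-F_i)},\qquad a_i=\frac{\tau_i+\tau_{i+1}}2,\qquad M_X=\sum_{i=1}^{I-1}a_i .
$$

The *equalizing encoding* of $X$ is the ordinal encoding

$$
u_1=0,\qquad u_{i+1}-u_i=\frac{a_i}{F_i(1-F_i)}. \tag{3}
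$$

Its operator is $A_X=\sum_ia_i\,\phi_i\otimes\phi_i$. We define $b_j$, $M_Y$ and $A_Y$ from $q$ in the same way. Our main result is the following (proof in 5.3).

**Theorem 1.** *Under the equalizing encodings, every monotone table satisfies*

$$
\frac{\rho^2}{\sqrt{M_XM_Y}}\le\mathrm{dCor}^2(X,Y)\le\rho^2 .
$$

*Every pair of distance matrices has $\mathcal E_1\le(M_XM_Y)^{-1/2}$. Equality holds if and only if both are positive multiples of the equalizing distance matrices. Moreover,*

$$
\operatorname{tr}A_X=\|A_X\|_F^2=M_X,\qquad\|A_X\|_{op}\le2 .
$$

Thus extra dimensions never improve the guarantee.

**Remark 1.** Put $h_i=(t_i-t_{i-1})/2$. Then $\tau_1=\tau_I=1$, and $\tau_i=\tanh h_i$ for $2\le i\le I-1$. Hence

$$
M_X=1+\sum_{i=2}^{I-1}\tanh h_i\le\min\Big\{I-1,\ 1+\tfrac12\log\frac1{p_1p_I}\Big\}.
$$

Under uniform margins, $\sum h_i=\log(I-1)$ and $\sum h_i^3$ is bounded, so $M_X=\log I+O(1)$. In metric geometry, $M_X$ is the *magnitude* of the set $\{t_1,\dots,t_{I-1}\}\subset\mathbb R$, and $(a_i)$ is its weighting. These formulas for subsets of the line are due to Leinster & Willerton (2013).

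**Remark 2.** The least favourable tables in the proof have $T=\varepsilon\,\phi_i\otimes\psi_j$. For such a table, the two-valued encodings $1\{X>i\}$ and $1\{Y>j\}$ give $\mathrm{dCor}=\rho$. Theorem 1 therefore remains true if $\rho$ is replaced by the supremum of $\mathrm{dCor}$ over all encodings, chosen with knowledge of the table.

**Remark 3.** Monotonicity cannot be weakened to quadrant dependence. The tables with $T=\varepsilon\,v_{ik}\otimes v_{jl}$, where $i<k$ and $j<l$, are positively quadrant dependent. Since $\sum_{i<k}p_ip_k\,v_{ik}\otimes v_{ik}=\mathrm{Id}$, some $v_{ik}$ has

$$
\frac{\langle v_{ik},Kv_{ik}\rangle}{\|v_{ik}\|^2}\le\frac{\operatorname{tr}K}{I-1}\le\frac{\|K\|_F}{\sqrt{I-1}}.
$$

No guarantee over that class can therefore exceed $\{(I-1)(J-1)\}^{-1/2}$. This value is attained by $K_X=K_Y=\mathrm{Id}$, which ignores the order and turns (2) into Tschuprow's squared coefficient.

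### 2.3 The optimal distances for arbitrary tables

A table may contain a monotone trend without being monotone. The criterion $\mathcal E_2$ requires distance correlation to register such a trend whatever else the table contains. For a probability vector $w=(w_1,\dots,w_{I-1})$, put

$$
S_w=\sum_iw_i\,\phi_i\otimes\phi_i,\qquad N_X=\max_w\big(\operatorname{tr}S_w^{2/3}\big)^3,
$$

and define $N_Y$ likewise. The function $\operatorname{tr}S_w^{2/3}$ is concave in $w$, and is one of the design criteria of Kiefer (1974). The next theorem is proved in 5.4.

**Theorem 2.** *The maximum of $\mathcal E_2$ over all pairs of distance matrices is $(N_XN_Y)^{-1/2}$. It is attained if and only if $K_X$ is a positive multiple of $S_w^{1/3}$ for a maximizing $w$, and likewise for $K_Y$. The optimal distances satisfy the triangle inequality.*

The maximization over $w$ can be avoided by taking the cube root of the equalizing operator. With $\mathrm B$ the beta function, let

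$$
c_0=\frac{\sqrt3}{2^{4/3}\pi}\,\mathrm B\Big(\frac16,\frac13\Big)=1.8407\ldots,\qquad c_0^3=6.237\ldots
$$

The following theorem compares the two problems (proof in 5.5).

**Theorem 3.** *With $K_X=A_X^{1/3}$ and $K_Y=A_Y^{1/3}$, every table satisfies*

$$
\mathrm{dCor}^2(X,Y)\ge\frac{\rho_{\rm mon}^2}{c_0^3\sqrt{M_XM_Y}} .
$$

*For every margin, $M_X\le N_X\le c_0^3M_X$. Both constants are sharp: $N_X=M_X$ for $I=2$, and $N_X/M_X\to c_0^3$ under uniform margins as $I\to\infty$.*

In particular, $A_X^{1/3}$ is asymptotically optimal under uniform margins.

**Remark 4.** Ordinal encodings cannot achieve this. They have $\langle\phi_k,K^{-1}\phi_k\rangle=1/c_k$, so

$$
e_2(K)\le\frac{\min_kc_k}{\|K\|_F}\le\Big(\sum_{i,k}e^{-|t_i-t_k|}\Big)^{-1/2}.
$$

Under uniform margins this is $O(1/I)$, whereas the optimum is asymptotic to $(c_0^3\log I)^{-1/2}$.

### 2.4 Estimated encodings and local power

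In practice, (3) is computed from the sample margins after dropping empty categories. Let $\chi^2_{ij}$ be Pearson's statistic for the $2\times2$ table obtained by cutting $X$ after $i$ and $Y$ after $j$. By (2), the plug-in estimate from a sample of size $n$ is

$$
n\,\widehat{\mathrm{dCor}^2}=\frac{\sum_{i,j}\hat a_i\hat b_j\,\chi^2_{ij}}{\sqrt{\hat M_X\hat M_Y}}. \tag{4}
$$

Permuting the observations of $Y$ leaves the margins unchanged, so the permutation test remains valid. The next lemma extends the null limit of Zhang (2026) to estimated encodings and local alternatives (proof in 5.6).

**Lemma 3.** *Suppose that the table at sample size $n$ has margins $p,q$ and operator $T=\Theta/\sqrt n$. Suppose that the distance matrices are functions of the sample margins, continuous at $p$ and $q$, where they have operators $K_X,K_Y$. Then*

$$
n\,\widehat{\mathrm{dCor}^2}\xrightarrow{d}W_\Theta=\frac{\|K_X^{1/2}(Z+\Theta)K_Y^{1/2}\|_F^2}{\|K_X\|_F\|K_Y\|_F},
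$$

*where $Z:L_q\to L_p$ has independent standard normal entries in orthonormal bases.*

Under every encoding, $\operatorname{Var}W_0=2$ and $EW_\Theta-EW_0=n\,\mathrm{dCor}^2$. So $\mathcal E_1$ compares worst-case signals at a common noise level. Put $\nu=M_XM_Y$. By Theorem 1, the null limit of the numerator in (4) has mean $\nu$ and variance $2\nu$, as does a chi-squared variable with $\nu$ degrees of freedom. A monotone alternative raises this mean by at least $n\rho^2$.

This comparison becomes an exact statement about power when $\nu$ is large. Fix $\alpha\in(0,1)$, and let $z_\alpha$ and $k_\alpha$ be the upper $\alpha$ quantiles of $N(0,1)$ and $W_0$. Define

$$
\mathrm{Pow}(\delta)=\inf_\Theta P(W_\Theta>k_\alpha),
$$

where $\Theta$ ranges over positive multiples of operators of monotone tables, subject to $\|\Theta\|_{op}=\delta$. Theorem 4 is proved in 5.7.

**Theorem 4.** *Fix $c>0$. Take any sequence of margins with $\nu\to\infty$, and put $\delta^2=c\sqrt{2\nu}$. Under the equalizing encodings,*

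$$
\mathrm{Pow}(\delta)\to\Phi(c-z_\alpha),
$$

*where $\Phi$ is the standard normal distribution function. Under any sequence of distance matrices, $\limsup\mathrm{Pow}(\delta)\le\Phi(c-z_\alpha)$.*

## 3 Comparison of encodings

We first show that the semicircle is never far from the line (proof in 5.8).

**Lemma 4.** *Encode each variable on a semicircle, at increasing angles in $[0,\pi]$. For every table, the resulting distance correlation is within a factor $2.5$ of that obtained by using the angles themselves as ordinal encodings.*

Now let $I=J$, with uniform margins and the same encoding for both variables. The efficiencies below are derived in 5.8.

| Encoding | $\mathcal E_1$ |
|---|---|
| Equalizing | $1/(\log I+O(1))$ |
| One-hot | $1/(I-1)$ |
| Cumulative chi-squared ($c_i=1$) | $O(I^{-2}\log^2I)$ |
| Equally spaced ordinal | $5(2I-1)^2/\{(I^2-1)(2I^2+7)\}$ |
| Equally spaced semicircle | of order $I^{-2}$ |

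For large $I$, the usual order-based encodings are thus worse than one-hot encoding in the worst case, even on monotone tables. They give too little weight to cuts near the ends of the scale.

The differences are already substantial for small tables. The next table gives $\mathcal E_1$ for uniform margins and for the two margins in the simulations of Zhang (2026),

$$
P_5=(0.5,0.3,0.1,0.05,0.05),\qquad P_8=(0.5,0.15,0.1,0.1,0.05,0.05,0.03,0.02).
$$

The entries are evaluations of the formulas above. The upper bounds come from Lemma 2(a) with $f=\phi_{I-1}$.

| Margins | Equalizing | Cumulative $\chi^2$ | Ordinal | Semicircle | One-hot |
|---|---|---|---|---|---|
| Uniform, $I=5$ | 0.436 | 0.358 | 0.296 | $\le0.284$ | 0.250 |
| Uniform, $I=8$ | 0.348 | 0.208 | 0.132 | $\le0.127$ | 0.143 |
| $P_5$ | 0.427 | 0.282 | 0.130 | $\le0.092$ | $\le0.025$ |
| $P_8$ | 0.349 | 0.178 | 0.021 | $\le0.015$ | $\le0.006$ |

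For $P_5$, the equalizing encoding rescaled to unit length is $(0,\,0.130,\,0.254,\,0.421,\,1)$. Its protection has a price at central cuts. When $T=\varepsilon\,\phi_1\otimes\psi_1$, equal spacing gives $\mathrm{dCor}^2/\rho^2=0.632$, while the equalizing encoding gives $0.427$, as it does at every pair of cuts.

## 4 Discussion and conclusions

For monotone dependence, the choice of encoding has an exact maximin solution, which is computed from the margins alone. The number $M_X$ takes the place of the $I-1$ degrees of freedom of a nominal variable. If the monotone trend may be mixed with other dependence, the cube root of the same operator gives the best guarantee up to a constant.

These results have limits. The criteria are worst-case, and an analyst who knows where the dependence lies can do better. Theorem 4 compares distance correlation tests with each other, not with all tests. It also lets $n\to\infty$ before $\nu\to\infty$, so it does not cover sparse tables. The optimum in Theorem 2 is a metric of negative type, but we do not claim that it is Euclidean. For Euclidean encodings, that theorem gives only an upper bound.

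Two extensions seem natural. One is to find the best Euclidean encoding for $\mathcal E_2$. The other is to treat partially ordered categories. There the cuts are replaced by upper sets, whose correlations need not have the exponential form used in our proofs.

## 5 Appendix

### 5.1 Proof of Lemma 1

A singular value decomposition of $T$ gives $\pi_{ij}-p_iq_j=p_iq_j\sum_m\sigma_mf_m(i)g_m(j)$. Substituting in (1),

$$
\mathrm{dCov}^2=4\sum_{m,m'}\sigma_m\sigma_{m'}\langle f_m,K_Xf_{m'}\rangle\langle g_m,K_Yg_{m'}\rangle=4\operatorname{tr}(K_XTK_YT^*).
$$

Taking $Y=X$ gives $T=\mathrm{Id}$ and $\mathrm{dVar}^2(X)=4\|K_X\|_F^2$. The inequality in (2) follows from Cauchy–Schwarz and $\|TK_YT^*\|_F\le\rho^2\|K_Y\|_F$.

An ordinal distance is $d_{xy}=\sum_i(u_{i+1}-u_i)\,|1\{x>i\}-1\{y>i\}|$. Since $\sum_xp_xf_x=0$, the $i$th term contributes

$$
(u_{i+1}-u_i)\Big(\sum_{x>i}p_xf_x\Big)^2=c_i\langle f,\phi_i\rangle^2
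$$

to $\langle f,Kf\rangle$. ∎

### 5.2 Proof of Lemma 2

For nonzero $f\in L_p$, $g\in L_q$ and small $\varepsilon>0$, the table $\pi_{ij}=p_iq_j(1+\varepsilon f_ig_j)$ has margins $p,q$ and operator $T=\varepsilon f\otimes g$. For this table,

$$
\operatorname{tr}(K_XTK_YT^*)=\varepsilon^2\langle f,K_Xf\rangle\langle g,K_Yg\rangle. \tag{5}
$$

(a) If $f\in\mathcal C_p$ and $g\in\mathcal C_q$, this table is monotone and has $\rho=\varepsilon$. So (5) gives the upper bound.

For equality, assume by symmetry that $K_Y=\sum_jc_j\,\psi_j\otimes\psi_j$ with $c_j\ge0$, and take any dependent monotone table. Both $T$ and $T^*$ preserve monotonicity, or both reverse it. Hence $T^*T$ preserves the closed cone of nondecreasing functions in $L_q$.

This cone spans $L_q$, so it contains a vector $g_0$ that is not orthogonal to the top eigenspace of $T^*T$. The normalized limit of $(T^*T/\rho^2)^mg_0$ is a top eigenvector $g\in\mathcal C_q$. (The monotonicity of the leading scores is due to Schriever, 1983.) In particular, $T^*T\succeq\rho^2g\otimes g$.

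Let $m_X=\min_{f\in\mathcal C_p}\langle f,K_Xf\rangle$, and define $m_Y$ likewise. Each $T\psi_j$ is monotone, so

$$
\begin{aligned}
\operatorname{tr}(K_XTK_YT^*)&=\sum_jc_j\langle T\psi_j,K_XT\psi_j\rangle\ge m_X\sum_jc_j\|T\psi_j\|^2\\
&=m_X\operatorname{tr}(T^*TK_Y)\ge m_X\rho^2\langle g,K_Yg\rangle\ge m_Xm_Y\rho^2 .
\end{aligned}
$$

(b) The denominator is $\|K\|_F$, because $\langle\phi_i,\phi_k\rangle^2=e^{-|t_i-t_k|}$. Let $m$ be the numerator, which equals $\min_k\langle\phi_k,K\phi_k\rangle$. The triangle inequality gives $G_{ik}\ge G_{ij}G_{jk}$, so

$$
\langle\phi_j,K\phi_k\rangle=\sum_ic_iG_{ij}G_{ik}\ge G_{jk}\sum_ic_iG_{ij}^2\ge m\,G_{jk}.
$$

For $f=\sum_jx_j\phi_j$ with all $x_j\ge0$, it follows that $\langle f,Kf\rangle\ge m\|f\|^2$. Equality holds at one of the cuts.

(c) If $K_Xf=0$ for some $f\ne0$, then (5) gives a dependent table with $\mathrm{dCor}=0$. The same applies to $K_Y$. Otherwise, for all $f\in\mathcal C_p$ and $g\in\mathcal C_q$,

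$$
\langle f,Tg\rangle^2\le\langle f,K_X^{-1}f\rangle\,\langle g,K_Y^{-1}g\rangle\,\|K_X^{1/2}TK_Y^{1/2}\|_F^2 .
$$

This gives $\mathcal E_2\ge e_2(K_X)e_2(K_Y)$. For the converse, let $f$ and $g$ attain the maxima $\alpha_X=\langle f,K_X^{-1}f\rangle$ and $\alpha_Y=\langle g,K_Y^{-1}g\rangle$. The table with $T=\varepsilon(K_X^{-1}f)\otimes(K_Y^{-1}g)$ has trace $\varepsilon^2\alpha_X\alpha_Y$ in (5), and $\rho_{\rm mon}\ge\varepsilon\alpha_X\alpha_Y$. ∎

### 5.3 Proof of Theorem 1

We drop the subscript $X$. Fix $k$ and put $z_i=e^{-|t_i-t_k|}$. Adjacent values have ratio $e^{\pm2h_i}$, so $\tanh(h_i)(z_{i-1}+z_i)=|z_i-z_{i-1}|$. The sequence $z_i$ rises to $z_k=1$ and then falls. Therefore

$$
\langle\phi_k,A\phi_k\rangle=\sum_ia_iz_i=\frac{z_1+z_{I-1}}2+\frac12\sum_{i=2}^{I-1}|z_i-z_{i-1}|=1 .
$$

It follows that $\|A\|_F^2=\sum_ka_k\langle\phi_k,A\phi_k\rangle=M=\operatorname{tr}A$. By Lemma 2(b), $e_1(A)=M^{-1/2}$. Lemmas 1 and 2(a) now give the two-sided inequality.

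For an arbitrary $K$,

$$
M\min_{f\in\mathcal C_p}\langle f,Kf\rangle\le\sum_ka_k\langle\phi_k,K\phi_k\rangle=\operatorname{tr}(KA)\le\sqrt M\,\|K\|_F .
$$

Thus $e_1(K)\le M^{-1/2}$, and equality forces $K$ to be a multiple of $A$. Lemma 2(a) gives optimality and uniqueness.

It remains to bound $\|A\|_{op}$. The matrix $G$ is the covariance matrix of a Gaussian Markov chain with adjacent correlations $e^{-h_i}$. Hence

$$
x^\top G^{-1}x=x_1^2+\sum_{i=2}^{I-1}\frac{(x_i-e^{-h_i}x_{i-1})^2}{1-e^{-2h_i}}.
$$

Rearranging, and writing $\Lambda_a=\operatorname{diag}(a_i)$, we have

$$
\begin{aligned}
x^\top G^{-1}x&=\frac{x_1^2+x_{I-1}^2}2+\sum_{i=2}^{I-1}\Big\{\coth(h_i)\frac{x_{i-1}^2+x_i^2}2-\frac{x_{i-1}x_i}{\sinh h_i}\Big\},\\
x^\top\Lambda_ax&=\frac{x_1^2+x_{I-1}^2}2+\sum_{i=2}^{I-1}\tanh(h_i)\frac{x_{i-1}^2+x_i^2}2 .
\end{aligned}\tag{6}
$$

Since $\coth h-1/\sinh h=\tanh(h/2)\ge\frac12\tanh h$, we obtain $G^{-1}\succeq\Lambda_a/2$. The eigenvalues of $A$ are those of $G^{1/2}\Lambda_aG^{1/2}$, so they are at most 2. ∎

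### 5.4 Proof of Theorem 2

*Step 1: an upper bound.* Let $K$ be invertible and $w$ arbitrary. Apply Hölder's inequality for Schatten norms to $S_w^{1/2}=K^{1/2}\cdot K^{-1/2}S_w^{1/2}$, with exponents $\frac34=\frac14+\frac12$. After squaring,

$$
\big(\operatorname{tr}S_w^{2/3}\big)^{3/2}\le\|K\|_F\operatorname{tr}(K^{-1}S_w)\le\|K\|_F\max_k\langle\phi_k,K^{-1}\phi_k\rangle .
$$

Hence $e_2(K)\le N_X^{-1/2}$.

*Step 2: reduction to cuts.* Let $S=\sum_iw_i\,\phi_i\otimes\phi_i$ with arbitrary positive weights. We claim that

$$
\max_{f\in\mathcal C_p}\langle f,S^{-1/3}f\rangle=\max_k\langle\phi_k,S^{-1/3}\phi_k\rangle. \tag{7}
$$

Let $\Gamma:\mathbb R^{I-1}\to L_p$ map the standard basis vector $\mathbf e_i$ to $\phi_i$. Then $\Gamma^*\Gamma=G$, and for $s>0$,

$$
S+s\,\mathrm{Id}=\Gamma P_s\Gamma^*,\qquad P_s=\operatorname{diag}(w_i)+sG^{-1}.
$$

Put $R_s=P_s^{-1}$. The integral formula for fractional powers gives

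$$
\langle\phi_j,S^{-1/3}\phi_k\rangle=\frac{\sqrt3}{2\pi}\int_0^\infty s^{-1/3}(R_s)_{jk}\,ds. \tag{8}
$$

Fix $k$ and let $y=(R_s)_{kk}G\mathbf e_k-R_s\mathbf e_k$. Then $y_k=0$, and $(P_sy)_j=(R_s)_{kk}w_jG_{jk}\ge0$ for $j\ne k$. By (6), deleting row and column $k$ from $P_s$ leaves a positive definite matrix with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse. Hence $y\ge0$, that is, $(R_s)_{jk}\le G_{jk}(R_s)_{kk}$.

By (8), $\langle\phi_j,S^{-1/3}\phi_k\rangle\le G_{jk}\langle\phi_k,S^{-1/3}\phi_k\rangle$. Summing against nonnegative coefficients $x_jx_k$ proves (7).

*Step 3: attainment.* Let $w$ maximize $\operatorname{tr}S_w^{2/3}$. All $w_i$ are positive. Otherwise $S_w$ would be singular. Moving a fraction $\varepsilon$ of the way to the uniform weights would then gain at least a constant times $\varepsilon^{2/3}$ from a zero eigenvalue, and lose only $O(\varepsilon)$ from the others.

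By stationarity, $\langle\phi_k,S_w^{-1/3}\phi_k\rangle$ does not depend on $k$. Averaging with weights $w_k$ shows that its value is $\operatorname{tr}S_w^{2/3}=N_X^{1/3}$. Also $\|S_w^{1/3}\|_F^2=N_X^{1/3}$. By (7), $e_2(S_w^{1/3})=N_X^{-1/2}$.

*Step 4: uniqueness.* For a positive definite $K$, the condition $\langle f,K^{-1}f\rangle\le1$ is equivalent to $K\succeq f\otimes f$. Up to scale, maximizing $e_2$ therefore means minimizing $\|K\|_F$ over the convex set

$$
\{K:\ K\succeq f\otimes f\text{ for all }f\in\mathcal C_p\}.
$$

The minimizer is unique by strict convexity. Lemma 2(c) completes the proof of optimality and uniqueness.

*Step 5: the triangle inequality.* Extend $S_w^{-1}$ by zero on constants, and call the result $L$. Its quadratic form is $\sum_iF_i(1-F_i)(f_{i+1}-f_i)^2/w_i$, so $e^{-sL}$ is an irreducible reversible Markov semigroup. The operator $L^{1/3}$ is a positive multiple of $\int_0^\infty(\mathrm{Id}-e^{-sL})s^{-4/3}\,ds$. Its quadratic form is therefore $\sum_{i<k}\gamma_{ik}(f_i-f_k)^2$, with all $\gamma_{ik}>0$. Thus

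$$
d_{ik}=\langle v_{ik},S_w^{1/3}v_{ik}\rangle=\max_{0\ne f\in L_p}\frac{(f_i-f_k)^2}{\langle f,L^{1/3}f\rangle}
$$

is the effective resistance in a connected network with conductances $\gamma_{ik}$. Effective resistance is a metric (Klein & Randić, 1993). ∎

### 5.5 Proof of Theorem 3

*The inequalities.* Use (8) with $S=A$, so that $P_s=\Lambda_a+sG^{-1}$. Put $\beta=\sqrt{s(s+2)}$ and $\gamma(h)=s\coth h+\tanh h$. By (6),

$$
x^\top P_sx=\frac{1+s}2(x_1^2+x_{I-1}^2)+\sum_{i=2}^{I-1}Q_i,\qquad
Q_i=\gamma(h_i)\frac{x_{i-1}^2+x_i^2}2-\frac{s\,x_{i-1}x_i}{\sinh h_i}.
$$

The key identity is

$$
\gamma(h)^2-\frac{s^2}{\sinh^2h}=\beta^2+\tanh^2h .
$$

It implies, for all real $y,y'$,

$$
(\gamma-\beta)y^2+(\gamma+\beta)y'^2\ge2\sqrt{\gamma^2-\beta^2}\,|yy'|\ge\frac{2s|yy'|}{\sinh h}.
$$

Hence $Q_i\ge\frac\beta2|x_i^2-x_{i-1}^2|$. As $1+s\ge\beta$, telescoping from $k$ towards both ends gives $x^\top P_sx\ge\beta x_k^2$. Therefore

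$$
(R_s)_{kk}=\max_{x\ne0}\frac{x_k^2}{x^\top P_sx}\le\frac1\beta ,
$$

and (8) yields

$$
\langle\phi_k,A^{-1/3}\phi_k\rangle\le\frac{\sqrt3}{2\pi}\int_0^\infty s^{-5/6}(s+2)^{-1/2}\,ds=c_0 .
$$

Consequently

$$
\|A^{1/3}\|_F^2=\operatorname{tr}A^{2/3}=\sum_ka_k\langle\phi_k,A^{-1/3}\phi_k\rangle\le c_0M .
$$

By (7), $e_2(A^{1/3})\ge(c_0^3M)^{-1/2}$. With Lemma 2(c), this proves the bound for all tables. With Step 1 of 5.4, it gives $N_X\le c_0^3M_X$.

For unit vectors, $\langle f,Kf\rangle\langle f,K^{-1}f\rangle\ge1$. So $e_2\le e_1$, and hence $N_X\ge M_X$.

*Sharpness.* For $I=2$ we have $N_X=M_X=1$. Now take uniform margins. Fix $s$, and use the test vector $x_i=\exp\{-\beta|t_i-t_k|/(2s)\}$. Then $Q_i=\frac12r(h_i)|x_i^2-x_{i-1}^2|$, where

$$
r(h)=\frac{\gamma(h)\cosh(\beta h/s)-s/\sinh h}{\sinh(\beta h/s)}.
$$

The function $r$ is continuous, with $r(0+)=\beta$ and $r(\infty)=1+s$, so it is bounded.

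Let $m=\min(k,I-k)\to\infty$. On the indices with $\min(i,I-i)>\sqrt m$, we have $h_i\to0$ uniformly. On the remaining indices and their neighbours, $|t_i-t_k|\ge\frac12\log m-O(1)$, so $x_i\to0$ uniformly. Telescoping again gives $x^\top P_sx\to\beta$, and hence $(R_s)_{kk}\to1/\beta$. By dominated convergence, $\langle\phi_k,A^{-1/3}\phi_k\rangle\to c_0$ as $m\to\infty$, uniformly in $I$.

Since $a_k\le1$ and $M\to\infty$, the indices with bounded $m$ carry a vanishing share of the total weight. Thus $\operatorname{tr}A^{2/3}/M\to c_0$. Choosing $w=a/M$ gives

$$
N_X\ge\frac{(\operatorname{tr}A^{2/3})^3}{M^2}=(c_0^3+o(1))M .\qquad\blacksquare
$$

### 5.6 Proof of Lemma 3

For $f\in L_p$ and $g\in L_q$,

$$
\sqrt n\sum_{i,j}(\hat\pi_{ij}-\hat p_i\hat q_j)f_ig_j=\frac1{\sqrt n}\sum_{m=1}^nf(X_m)g(Y_m)+o_P(1).
$$

The sum on the right has mean $\langle f,\Theta g\rangle$. Its covariance with the sum for $(f',g')$ tends to $\langle f,f'\rangle\langle g,g'\rangle$. By the central limit theorem for bounded triangular arrays, these variables converge jointly to $\langle f,(Z+\Theta)g\rangle$.

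The array $\hat\pi_{ij}-\hat p_i\hat q_j$ has zero row and column sums, so it is a fixed linear function of such variables. The estimated distance matrices and distance variances converge in probability. The claim follows from (1), the computation in 5.1 and Slutsky's theorem. ∎

### 5.7 Proof of Theorem 4

Give the linear maps $L_q\to L_p$ the Frobenius inner product, and define the operator

$$
B\Theta=\frac{K_X\Theta K_Y}{\|K_X\|_F\|K_Y\|_F}.
$$

Its eigenvalues $\omega_1\ge\omega_2\ge\dots\ge0$ satisfy $\sum_l\omega_l^2=1$. We have

$$
W_\Theta=W_0+2\langle Z,B\Theta\rangle+\langle\Theta,B\Theta\rangle. \tag{9}
$$

Write $B_\star$ for $B$ under the equalizing encodings. By Theorem 1, $\|B_\star\|_{op}\le4/\sqrt\nu$.

*Lower bound.* For $B=B_\star$, Lyapunov's theorem gives $(W_0-EW_0)/\sqrt2\xrightarrow{d}N(0,1)$. For admissible $\Theta$, Theorem 1 gives

$$
\Delta:=\langle\Theta,B_\star\Theta\rangle\ge\delta^2/\sqrt\nu=c\sqrt2 .
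$$

The middle term of (9) has variance at most $16\Delta/\sqrt\nu$, so it is $o_P(\Delta)$ uniformly in $\Theta$. Hence $\liminf\mathrm{Pow}(\delta)\ge\Phi(c-z_\alpha)$.

*Upper bound.* It suffices to argue along subsequences, so we may assume that $\omega_l\to\omega_l^\infty$ for each $l$. Choose integers $r\to\infty$ so slowly that $r\le\nu^{1/4}$ and $\sum_{l\le r}(\omega_l-\omega_l^\infty)^2\to0$. Let $\Pi$ be the projection onto the top $r$ eigenvectors, and put $B'=B(\mathrm{Id}-\Pi)$. Then

$$
\|B'\|_{op}\le r^{-1/2},\qquad\|B'\|_F^2\to\sigma^2:=1-\sum_l(\omega_l^\infty)^2 .
$$

It follows that $W_0-EW_0\xrightarrow{d}V+\sqrt2\sigma U$. Here $V=\sum_l\omega_l^\infty(Z_l^2-1)$, and $U,Z_1,Z_2,\dots$ are independent standard normal variables. This limit has a continuous law. The numbers $k_\alpha-EW_0$ are bounded by Chebyshev's inequality, so we may assume that they converge to some $t$. Then $P(V+\sqrt2\sigma U>t)=\alpha$.

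Draw $\Theta=\delta\,\phi_i\otimes\psi_j$ with probability $a_ib_j/\nu$. Each such $\Theta$ is admissible. For every self-adjoint $H$, we have $E\langle\Theta,H\Theta\rangle=c\sqrt2\operatorname{tr}(HB_\star)$. Therefore

$$
E\langle\Theta,B'\Theta\rangle\le c\sqrt2\,\|B'\|_F,\qquad E\|\Pi\Theta\|_F^2\le4\sqrt2\,c\,\nu^{-1/4}.
$$

So some admissible $\Theta$ satisfies

$$
\langle\Theta,B'\Theta\rangle+\nu^{1/8}\|\Pi\Theta\|_F^2\le c\sqrt2\,\sigma+o(1).
$$

For this choice, $\langle\Theta,B\Theta\rangle\le c\sqrt2\,\sigma+o(1)$ and

$$
\|B\Theta\|_F^2\le\|\Pi\Theta\|_F^2+r^{-1/2}\langle\Theta,B'\Theta\rangle\to0 .
$$

By (9),

$$
\limsup\mathrm{Pow}(\delta)\le P\{V+\sqrt2\sigma(U+c)>t\}.
$$

The right side is the power of a level $\alpha$ test of $N(0,1)$ against $N(c,1)$, randomized by $V$. By the Neyman–Pearson lemma, it is at most $\Phi(c-z_\alpha)$. This bound also applies to $B_\star$, which gives the stated limit. ∎

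### 5.8 Proof of Lemma 4 and the efficiencies in Section 3

Let the angles be $x_1<\dots<x_I$. For $f\in L_p$, put $\Psi(x)=\sum_{i:\,x_i>x}p_if_i$. The ordinal encoding has $\langle f,K_{\rm ord}f\rangle=\int_0^\pi\Psi^2$. The semicircle distance is $2\sin(|x_i-x_k|/2)$. The function $2\sin(|z|/2)-|z|$ is twice continuously differentiable, with second derivative $-\frac12\sin(|z|/2)$. Integration by parts in both variables gives

$$
\langle f,K_{\rm semi}f\rangle=\int_0^\pi\Psi^2-\frac14\int_0^\pi\!\!\int_0^\pi\Psi(x)\Psi(y)\sin\frac{|x-y|}2\,dx\,dy .
$$

The squared sine kernel has integral $\pi^2/2-2$. By Cauchy–Schwarz,

$$
(1-\kappa)K_{\rm ord}\preceq K_{\rm semi}\preceq(1+\kappa)K_{\rm ord},\qquad\kappa=\tfrac14\sqrt{\pi^2/2-2}.
$$

The numerator and the denominator of (2) are increasing in each operator. So the two distance correlations differ by a factor of at most $(1+\kappa)/(1-\kappa)<2.5$, which proves Lemma 4.

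Now take uniform margins. One-hot encoding has $K$ proportional to $\mathrm{Id}$, so $\mathrm{dCor}^2=\|T\|_F^2/(I-1)$. This gives $\mathcal E_1=1/(I-1)$. Equal spacing has $c_i=i(I-i)/I^2$, and summing powers of $i$ gives

$$
\sum_ic_ie^{-|t_i-t_k|}=\frac{2k(I-k)+1}{6I},\qquad\|K\|_F^2=\frac{(I^2-1)(2I^2+7)}{180I^2}.
$$

Lemma 2 yields the stated formula, and Lemma 4 transfers its order to the semicircle. Finally, for $c_i=1$,

$$
\sum_ie^{-|t_i-t_1|}=\frac1{I-1}\sum_i\frac{I-i}i=O(\log I),
$$

while the central cuts alone contribute at least a constant times $I^2$ to $\|K\|_F^2$. ∎
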